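# A Sharp Computational Threshold for Adversarially Robust Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally-normalized PAC-Bayes bounds give the same guarantee for robust generalization as for standard generalization, provided that the robust training loss can be minimized. This paper determines how much of that guarantee an efficient learner can realize. Suppose that a class is efficiently learnable without an adversary, and that one of its members is robust to $\ell_2$ or $\ell_\infty$ attacks of radius $\epsilon$ in dimension $n$. Randomized smoothing then efficiently attains radius $\epsilon/\tilde O(\sqrt n)$. We prove that this exponent is optimal. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient learner can guarantee robust accuracy 51% at radius $\epsilon/n^{1/2-\eta}$, for any $\eta>0$. The learner may output any classifier. The class consists of a constant number of known ReLU networks of logarithmic depth and polynomial spectral complexity. Earlier lower bounds for unrestricted learners need cryptographic assumptions and classes that are already hard to learn without an adversary. Our assumption is a worst-case one, and it is also necessary. We find the threshold for every $\ell_p$ attack, and we extend the hardness, with any constant loss in radius, to polynomial classifiers and two-layer networks.

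## 1 Introduction

A neural network that classifies unseen data well often fails when the data are slightly perturbed. Training on perturbed examples only partly repairs this: on CIFAR-10, it produces networks that are robust on almost all training points and on about half of the test points (Madry et al., 2018). What makes robust generalization so much harder than standard generalization?

A natural guess is that it needs more data. Norm-based theory gives little support to this guess. For a $d$-layer network $f_{\mathbf w}$, define the *spectral complexity*
$$\Phi(f_{\mathbf w})=\prod_{i=1}^d\|W_i\|_2^2\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$
Xiao, Sun and Luo (2023) proved a robust generalization bound in terms of $\Phi$ that matches the standard bound of Neyshabur et al. (2018). They concluded that the extra terms in earlier robust bounds came from the proofs, and suggested that the real difficulty is the larger spectral complexity of robust networks.

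Such bounds assume that the learner has found a network with small robust training loss. Evaluating this loss is NP-hard (Katz et al., 2017). This alone is not an obstacle to learning, because a learner need not evaluate the loss. It may use a different architecture, average many models, or process the input at test time. We therefore ask the following question.

> Suppose that a robust network of moderate spectral complexity exists, and that standard learning of the class is easy. Can robust generalization be achieved efficiently, perhaps at a smaller radius?

We answer this question up to lower-order factors in the radius.

**Theorem (Informal).** *Consider $\ell_2$ or $\ell_\infty$ attacks in dimension $n$. Let a class of polynomial-size networks be efficiently learnable in the standard sense, and let one of its members be robust at radius $\epsilon$.*

1. *Radius $\epsilon/\tilde O(\sqrt n)$ can always be attained efficiently.*
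2. *If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, radius $\epsilon/n^{1/2-\eta}$ cannot be attained efficiently in general. This holds for a class of $O(1)$ known networks with $\Phi\le\mathrm{poly}(n)$, and for robust accuracy 51%.*
3. *If $\mathsf{NP}\subseteq\mathsf{P/poly}$, polynomial-size circuits attain the full radius $\epsilon$.*

Parts 1 and 3 follow from familiar arguments. Part 2 is the main result.

**Technical Proof.** We build inputs in which the label is written several times. One copy is robust. The others are decoys that a tiny perturbation can flip, and no efficient algorithm can tell which copy is which. The difficulty is that a decoy must look robust both before and after it is flipped. We achieve this by storing the label in the positions where satisfying assignments of formulas are *missing*. An attacker can erase an assignment, but it cannot supply one for an unsatisfiable formula. To read the label with a network of polynomial spectral complexity, we construct a sparse code that is list-decodable in logarithmic depth.

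Our contributions are as follows.

1. **Main result.** We identify $n^{\max\{1/2,1/p\}}$ as the loss in radius that efficient robust learning must incur under $\ell_p$ attacks. Randomized smoothing therefore has the optimal exponent among all efficient methods.
2. We show that this hardness is equivalent to a worst-case complexity assumption. To our knowledge, no earlier lower bound for unrestricted robust learners of efficiently computable classifiers under $\ell_p$ attacks rests on such an assumption.
3. We extend the lower bound to constant-degree polynomial classifiers and to two-layer networks, with any constant loss in the $\ell_\infty$ radius.

## 2 Related Work

**Robust Generalization Bounds.** Farnia et al. (2019) bounded the loss under specific gradient attacks, and Xiao et al. (2023) bounded the exact robust loss. Xiao et al. (2024, 2026) study the corresponding Rademacher complexity. For VC classes, Montasser (2026) and Hanneke and Shaeiri (2026) obtain robust sample complexity linear in the VC dimension. Montasser et al. (2020) reduce robust learning to standard learning, but their reduction has to search the perturbation sets. None of these results gives a polynomial-time robust learner.

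**Hardness of Robust Learning.** Bubeck et al. (2019) proposed computation as a cause of adversarial examples. They, Degwekar et al. (2019) and Gourdeau et al. (2019) construct tasks on which an accurate classifier is easy to learn and a robust one is not. These tasks add a fragile feature to a problem that is already hard to learn. Awasthi et al. (2019) and Marro and Lombardi (2023) prove worst-case hardness when the learner must output a model of a prescribed form. Garg et al. (2020) place signatures and error-correcting codes inside the input to separate efficient from unbounded attackers. We use the same idea of protecting verification data by a code.

**Worst-Case Assumptions in Learning.** For standard learning with unrestricted output, basing hardness on NP is a long-standing problem with known barriers (Applebaum et al., 2008). Hirahara (2022) proves NP-hardness when the output program is not much longer than the target. Our reduction is non-uniform and uses the adversary in an essential way. It does not settle the standard problem.

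**Randomized Smoothing.** Our upper bound uses smoothing (Lecuyer et al., 2019; Cohen et al., 2019), in the perturb-and-smooth form that Ashtiani et al. (2023) use for learning. Blum et al. (2020) and Yang et al. (2020) prove limitations of smoothing itself. Our lower bound covers all efficient learners.

**Codes and Extractors.** Umans (1999) used dispersers to obtain polynomial inapproximability gaps, and our sparse encoding of assignments is in that spirit. Codes with parameters like ours are known with polynomial-time decoding (Guruswami et al., 2009). We need logarithmic depth. We use the reconstruction argument of Nisan and Wigderson (1994) and Trevisan (2001), and we recurse on its advice string as in Ta-Shma et al. (2007).

## 3 Preliminaries

### 3.1 Notations

Inputs lie in $\mathbb R^n$ and labels in $\{\pm1\}$. A network is $f_{\mathbf w}(x)=W_d\,\phi(\cdots\phi(W_1x))$, with ReLU activation $\phi$, scalar output, width $h$ and no biases. For $1\le p\le\infty$, put
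$$\alpha=\max\{1/2,\,1/p\}.$$
We write $\log$ for the base-two logarithm. Circuits are Boolean with fan-in two. For distributions on bit strings, $P\approx_{s,\beta}Q$ means that $|P[C=1]-Q[C=1]|\le\beta$ for every circuit $C$ of size at most $s$.

The assumption $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ says that 3-SAT has no circuits of polynomial size. It holds unless the polynomial hierarchy collapses.

### 3.2 Standard Loss and Robust Margin Loss

For a distribution $\mathcal D$, let
$$L_0(f)=\mathbb P_{\mathcal D}[yf(x)\le0],\qquad R^\epsilon_\gamma(f)=\mathbb P_{\mathcal D}\big[\exists x':\|x'-x\|_p\le\epsilon,\ yf(x')\le\gamma\big].$$
A hat denotes the empirical version on $m$ samples.

### 3.3 Efficient Learners

Examples are integer vectors with $\mathrm{poly}(n)$ bits, and $\epsilon\le2^{\mathrm{poly}(n)}$. An *efficient learner* is a family of circuits of size $\mathrm{poly}(n)$. Each circuit receives a sample, random bits and a query point, and returns a label. Fixing the sample and the random bits gives the learned classifier $g$. This covers every polynomial-time training algorithm whose output can be evaluated in polynomial time.

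For a learned classifier, $R_0^\epsilon(g)$ counts only integer perturbations, which makes lower bounds stronger. The networks that we construct are robust to all real perturbations.

A class $\mathcal F$ is *efficiently learnable* if, for every constant $\beta>0$ and every polynomial bit length, some efficient learner achieves $L_0(g)\le\beta$ with probability at least $1-\beta$ on every distribution for which some $f\in\mathcal F$ has $L_0(f)=0$.

## 4 The Threshold for Efficient Robust Generalization

**Theorem 1 (Main Result: Hardness of Robust Generalization).** *Fix $1\le p\le\infty$ and $\eta,\theta\in(0,1/2)$, and let $k=\lceil\theta^{-3}\rceil$. For infinitely many $n$ there are a radius $\epsilon$ and ReLU networks $f_1,\dots,f_k$ on $\mathbb R^n$ with depth $O(\log n)$, width $\mathrm{poly}(n)$, rational weights of $O(\log n)$ bits and $\Phi(f_j)\le\mathrm{poly}(n)$, such that the following holds.*

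*Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every efficient learner and infinitely many of these $n$, there are an index $j$ and a distribution supported on $\|x\|_2\le n$ for which*
$$R_1^{\epsilon}(f_j)=0,$$
*while with probability at least $1-\theta$ the learned classifier satisfies*
$$R_0^{\epsilon'}(g)\ge\frac12-\theta,\qquad\text{where }\ \epsilon'=\frac{\epsilon}{n^{\alpha-\eta}}.$$

**Remark.** The class $\{f_1,\dots,f_k\}$ is efficiently learnable: return any member that fits the sample. The attack in the proof sees neither $g$ nor the training set. For $p=2$, the inputs lie in $\{0,1\}^n$, the network $f_j$ is robust at radius at least $n^{1/2-\eta}$, and the attack changes at most $n^\eta$ coordinates.

The next two results show that the exponent and the assumption are both best possible.

**Theorem 2 (Matching Algorithm).** *Let $\mathcal F$ be efficiently learnable, and fix $p$ and $\theta\in(0,1/2)$. There is an efficient learner with the following property. Whenever some $f\in\mathcal F$ has $R_0^\epsilon(f)=0$, with probability at least $1-\theta$,*
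$$R_0^{\epsilon'}(g)\le\theta,\qquad\text{where }\ \epsilon'=\frac{\epsilon}{4n^\alpha\sqrt{2\ln(200n/\theta)}}.$$

**Theorem 3 (Necessity of the Assumption).** *Let $p\in\{1,2,\infty\}$, and let $\mathcal F$ be the class of networks described by at most a fixed polynomial number of bits. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, the conclusion of Theorem 2 holds for $\mathcal F$ with $\epsilon'=\epsilon$.*

**Comparison with Existing Generalization Bounds.** For $\ell_2$ attacks and $\|x\|_2\le B$, Xiao et al. (2023) show that with probability at least $1-\delta$ every network satisfies
$$R_0^\epsilon(f_{\mathbf w})\le\hat R_\gamma^\epsilon(f_{\mathbf w})+O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\,\Phi(f_{\mathbf w})+\ln\frac{dm}{\delta}}{\gamma^2m}}\right).\tag{1}$$
For the network $f_j$ of Theorem 1 and $\gamma=1$, the right-hand side is small after polynomially many samples. Nevertheless, an efficient learner cannot do noticeably better than a constant classifier, even at a far smaller radius.

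**Comparison with Existing Hardness Results.** The table summarizes the difference.

| Result | Assumption | Learner's output | Class is efficiently learnable |
|---|---|---|---|
| Bubeck et al. (2019) | statistical queries, or cryptography | unrestricted | no |
| Degwekar et al. (2019) | one-way functions | unrestricted | no |
| Awasthi et al. (2019) | $\mathsf{NP}\ne\mathsf{RP}$ | quadratic classifier | yes |
| Theorem 1 | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ | unrestricted | yes |

In the first two rows, the robust classifier is hard to learn even from attacked examples. In Theorem 1 it is known in advance up to a constant number of choices, so all of the difficulty is caused by the demand for robustness.

## 5 Analysis of Adversarially Robust Generalization

We consider three quantities in (1) in the light of Theorem 1.

**Sample Size ($m$).** A learner with unlimited time solves the problem of Theorem 1 at the full radius from $O(\theta^{-1}\log(k/\theta))$ samples. An efficient learner fails with any polynomial number of samples.

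**Spectral Complexity ($\Phi$).** A large value of $\Phi$ may be one cause of poor robust generalization. Theorem 1 shows a separate cause: the robust network has polynomial spectral complexity and the same architecture as its fragile competitors.

**Robust Training Loss ($\hat R_\gamma^\epsilon$).** In practice this term is estimated with an efficient attack, that is, a polynomial-size randomized circuit that returns a point of the perturbation set. The next result shows that this estimate can carry no information about which network to choose.

**Corollary 4.** *Fix also an efficient attack of radius $\epsilon$. The distribution in Theorem 1 can be chosen so that all $k$ networks have error at most $\theta$ under this attack, while $R_0^{\epsilon'}(f_i)\ge1-\theta$ for every $i\ne j$.*

## 6 Main Challenge and Proof Sketch

### 6.1 From Worst-Case Hardness to Indistinguishability

Let $\kappa=2^\lambda$. We read a string $\psi\in\{0,1\}^\kappa$ as a list of $\lfloor\kappa/(3\lambda+3)\rfloor$ clauses, each with three literals, on $\kappa$ variables. Whether an assignment $a\in\{0,1\}^\kappa$ satisfies $\psi$ can be checked in depth $O(\lambda)$. Let $\mathrm{CC}(\kappa)$ be the least size of a circuit that decides satisfiability of these formulas. For every satisfiable $\psi$, fix a satisfying assignment $a(\psi)$.

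The following is a standard minimax argument, as in the hard-core lemma (Impagliazzo, 1995).

**Lemma 5.** *There is an absolute constant $C$ such that, if $\mathrm{CC}(\kappa)>Cs\kappa/\tau^2$ with $s\ge1$ and $\tau\in(0,1)$, there are distributions $\mathcal S$ on satisfiable formulas and $\mathcal U$ on unsatisfiable formulas with $\mathcal S\approx_{s,\tau}\mathcal U$.*

### 6.2 Main Challenge

Lemma 5 does not give a hard learning problem directly. If the label were the satisfiability of the input, no small network would compute it. Instead, we make the label easy to read and use satisfiability to determine whether it is robust.

**Problem 1.** *Construct distributions $P_+,P_-$ (robust copies) and $Q_+,Q_-$ (decoys) such that:*

- *a small network outputs $y$ on a large ball around every point in the support of $P_y$;*
- *a tiny perturbation turns $Q_+$ into $Q_-$, and conversely;*
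- *$P_y$ is indistinguishable from $Q_y$ for both values of $y$.*

Hardness of verification hides an adversarial example from an observer at the clean point. That is not enough here. The learner also examines the attacked point, so the way back to the clean point must be hidden too. The attacked point must itself appear robust, at a radius much larger than the perturbation that produced it.

### 6.3 Selecting a Robust Copy

We first show why Problem 1 is the right one. An input consists of $k$ *slots*, and the label $y$ is uniform. Define two distributions for each $j\in[k]$.

- Under $\mathcal D_j$, slot $j$ is drawn from $P_y$ and all other slots from $Q_y$.
- Under $\mathcal D_j'$, slot $j$ is drawn from $P_y$ and slot $i\ne j$ from $Q_{b_i}$, where the $b_i$ are independent uniform signs.

Slots are independent given the signs. Thus $\mathcal D'_j$ arises from $\mathcal D_j$ by flipping a random subset of the decoys. Let $\mathrm{cor}_j(g)=\mathbb E_{\mathcal D'_j}[yg(x)]$.

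**Lemma 6 (Key Lemma).** *Suppose that $P_y\approx_{s,\beta}Q_y$ for both $y$, where $s\ge30$. For every learner of size at most $s/3$ that uses $m$ examples, there is $j\in[k]$ such that the classifier trained on $\mathcal D_j^m$ satisfies*
$$\mathbb E\,\mathrm{cor}_j(g)^2\le\frac1k+2(m+2)\beta.$$

*Proof.* The left-hand side equals $\mathbb E[yy'g(x)g(x')]$, where $(x,y)$ and $(x',y')$ are independent draws from $\mathcal D_j'$. Once the labels and the random bits are fixed, this product is computed by a circuit of size at most $s$. Its input contains $m+2$ slots drawn from $P_\pm$. Replace them one at a time by draws from the corresponding $Q_\pm$. Each replacement changes the expectation by at most $2\beta$, since all other slots can be fixed.

After the replacements, the law of $g$ does not depend on $j$. The test point has slots drawn from $Q_{b_1},\dots,Q_{b_k}$ for a uniform $b\in\{\pm1\}^k$, and its label is $b_j$. The signs $b_j$ are orthonormal, so Bessel's inequality gives $\sum_j(\mathbb E[b_jg(x)])^2\le1$ for every fixed $g$. Average over $g$ and choose the smallest term. ∎

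### 6.4 Storing the Label in Holes

We need two codes. The first is the expander code, padded with zeros to reach all lengths.

**Lemma 7 (Sipser and Spielman, 1996).** *There is an absolute integer constant $C_0$ such that, whenever $b\ge C_0a$, there are a linear map $\mathrm{Enc}:\{0,1\}^a\to\{0,1\}^b$ and a circuit of depth $O(\log b)$ that recovers the message from every word within Hamming distance $b/C_0$ of its encoding.*

The second code represents a message by a very small set, and recovers a list containing it from any superset that fills at most half of the universe.

**Definition 1.** A *$(\lambda,q)$-code* assigns a nonempty set $E(a)\subseteq[2^{q+1}]$ to each message $a\in\{0,1\}^{2^\lambda}$. It comes with a list of circuits, called decoders, which map subsets of $[2^{q+1}]$ to messages. Whenever $E(a)\subseteq T$ and $|T|\le2^q$, some decoder must output $a$ on input $T$. The *weight* of the code is $\max_a|E(a)|$. Its *cost* is at most $c$ if there are at most $2^c$ decoders, each of depth at most $c$.

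**Lemma 8.** *For every $\eta_0>0$, every sufficiently large power of two $q$ and every integer $0\le\lambda\le q$, there is a $(\lambda,q)$-code of weight at most $2^{c_1\lambda+\eta_0q}$ and cost $O_{\eta_0}(q)$. Here $c_1=2^{27}$.*

Take such a code, with weight $\omega\le\rho:=2^{q-1}$, and put $N=2^{q+1}$. A slot has the form
$$\big(\mathrm{Enc}(\psi_0,\psi_1,\dots,\psi_N),\ v_1,\dots,v_N\big),\qquad v_i\in\{0,1\}^\kappa,$$
and has length $n_0=C_0(N+1)\kappa+N\kappa$. The four distributions are as follows.

- $Q_-$: draw all $\psi_i$ independently from $\mathcal S$, and set $v_i=a(\psi_i)$ for all $i\ge1$.
- $Q_+$: as $Q_-$, but set $v_i=0$ for $i\in E(a(\psi_0))$. We call these positions *holes*.
- $P_-$: as $Q_-$, but draw $\psi_0$ from $\mathcal U$.
- $P_+$: as $Q_+$, but draw the formulas at the holes independently from $\mathcal U$.

Thus the label is positive when the holes spell a satisfying assignment of $\psi_0$.

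**Lemma 9.** *The following hold.*

1. *$Q_+$ and $Q_-$ can be coupled so that they differ in at most $\omega\kappa$ bits.*
2. *If $\mathcal S\approx_{s+\mathrm{poly}(n_0),\tau}\mathcal U$, then $P_y\approx_{s,N\tau}Q_y$ for both $y$.*
3. *A circuit of depth $O(q)$, independent of $\mathcal S$ and $\mathcal U$, outputs $y$ on every string within Hamming distance $\rho$ of the support of $P_y$.*

*Proof.* For (1), use the same formulas in both distributions.

For (2), the assignment of $\psi_0$ is not used in $Q_-$. After fixing the other formulas, a distinguisher for $P_-$ and $Q_-$, composed with $\mathrm{Enc}$, distinguishes $\mathcal U$ from $\mathcal S$. For $Q_+$, first fix $\psi_0$, which fixes the holes. The assignments of the formulas at the holes are not used, so these at most $N$ formulas can be replaced one at a time in the same way.

For (3), the circuit first decodes the formulas. This succeeds because $\rho\le(N+1)\kappa$. It then computes
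$$T=\{i\in[N]:v_i\text{ does not satisfy }\psi_i\},$$
runs all decoders on $T$, and outputs $+1$ exactly when one of their outputs satisfies $\psi_0$. The depth is $O(q)$.

Near the support of $P_-$, the formula $\psi_0$ is unsatisfiable, so the output is $-1$. Near the support of $P_+$, every hole carries an unsatisfiable formula, so it belongs to $T$ whatever its block contains. Any other position enters $T$ only if its block was changed. Hence $E(a(\psi_0))\subseteq T$ and $|T|\le\omega+\rho\le2^q$. Some decoder outputs $a(\psi_0)$, and the output is $+1$. ∎

### 6.5 From Circuits to Spectrally-Normalized Networks

**Lemma 10.** *Let $n$ be even, $1\le p\le2$ and $\rho\le n$. Let $C$ be a circuit of depth $O(\log n)$ on $n$ bits, with output in $\{\pm1\}$. There is a network $f$, with the depth, width, weight and spectral complexity bounds of Theorem 1, with the following property. Suppose that the last $n/2$ bits of $u\in\{0,1\}^n$ are ones, and that $C=y$ on the Hamming ball of radius $\rho$ around $u$. Then*
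$$yf(u+e)>1\quad\text{for all }e\in\mathbb R^n\text{ with }\|e\|_p\le\rho^{1/p}/8.$$

Theorem 1 follows by taking $q$ to be a large constant multiple of $\lambda$. The robust copy then tolerates almost $n$ changed bits, while flipping the decoys changes only a small power of $n$. Appendix A contains the remaining proofs.

## 7 Extension of the Main Result

The networks of Theorem 1 are designed for the proof. Lemma 6 also applies to familiar classes. Signs of polynomials of a fixed degree are efficiently learnable by linear programming, and they are the classifiers produced by polynomial kernels.

**Theorem 11 (Polynomial Classifiers and Two-Layer Networks).** *Let $p=\infty$ and assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every constant $K\ge1$ there is a constant $D$ with the following property. For every $\theta\in(0,1/2)$, every efficient learner and infinitely many $n$, there are a distribution with polynomially bounded inputs, a radius $\epsilon$ and a polynomial $f$ of degree at most $D$ such that $R_1^\epsilon(f)=0$, while with probability at least $1-\theta$,*
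$$R_0^{\epsilon/K}(g)\ge\tfrac12-\theta.$$
*The same holds with $f$ a two-layer ReLU network of polynomial width and spectral complexity.*

Awasthi et al. (2019) proved hardness for quadratic classifiers when the learner must output one. Theorem 11 needs a larger constant degree, but it allows any output and any constant loss in the radius.

## 8 Conclusion

**Limitation.** Theorem 1 concerns worst-case distributions. It does not show that computation causes the gap observed on CIFAR-10. Its attacker knows satisfying assignments that the learner cannot find. Some such advantage is unavoidable for an attack that ignores the classifier, since otherwise the learner could train on attacked examples. The polynomials in the construction have large degree. We do not know whether the sharp exponent can be reached at constant depth.

We determined the radius at which efficient standard learning guarantees efficient robust learning. Smoothing loses a factor $\tilde O(n^{\max\{1/2,1/p\}})$, and no efficient method improves the exponent unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. A better guarantee must therefore use more than the existence of a robust network of polynomial spectral complexity in an easily learned class.

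## A Proof of Theorems

### A.1 Proof of Lemma 5

Consider the following finite zero-sum game. One player chooses a satisfiable formula $\psi$ and an unsatisfiable formula $\psi'$. The other chooses a circuit $A$ of size at most $s$, or the negation of one, and receives $A(\psi)-A(\psi')$.

If the value is at most $\tau$, take $\mathcal S$ and $\mathcal U$ to be the marginals of an optimal strategy of the first player.

Otherwise, the minimax theorem gives a random circuit whose acceptance probability on every satisfiable formula exceeds that on every unsatisfiable formula by more than $\tau$. By Hoeffding's inequality and a union bound, some $O(\kappa/\tau^2)$ circuits estimate all $2^\kappa$ acceptance probabilities within $\tau/3$. Thresholding their average decides satisfiability in size $O(s\kappa/\tau^2)$. This contradicts the hypothesis for a suitable $C$. ∎

### A.2 Proof of Lemma 8

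Let $c_2=2^{26}$ and write $\ell=\log q$. Choose a power of two $q_0\ge16$ such that $\eta_0q\ge26c_2\log q$ for all $q\ge q_0$, and such that the inequalities stated below for large $q$ hold. We prove by induction on $q$ that, for all $\lambda\le q$, there is a code of cost at most $Kq$ whose weight satisfies
$$\log\omega\le2c_2\lambda+\eta_0q-26c_2\ell.\tag{2}$$
Here $K$ depends only on $\eta_0$.

For $q=q_0$, take $E(a)=\{1\}$ and use one constant decoder for each message. The weight is one and the cost is at most $2^{q_0}$.

For $q>q_0$, put
$$t=\lambda+2\ell,\qquad M=C_0q,\qquad r=2^{24}t,\qquad\lambda'=\lfloor\lambda/8\rfloor+3\ell.$$
For large $q$ we have $M\le2^t$, $M2^{t/8}\le2^{\lambda'}$ and $\lambda'\le q/2$. Let $E'$ be a $(\lambda',q/2)$-code given by the induction hypothesis, with universe $U'$ and weight $\omega'$.

**Step 1: Generator and advice.** There are sets $S_1,\dots,S_M\subseteq[r]$ of size $t$ whose pairwise intersections have size at most $t/8$. Indeed, take graphs of independent random functions $[t]\to[2^{24}]$. Two of them share more than $t/8$ points with probability at most $2^t2^{-3t}$, and there are fewer than $2^{2t}$ pairs.

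Encode a message $a$ by Lemma 7 as a word $\bar a$ indexed by $\{0,1\}^t$. For $z\in\{0,1\}^r$, define
$$G_a(z)=\big(\bar a(z|_{S_1}),\dots,\bar a(z|_{S_M})\big)\in\{0,1\}^M.$$
Fix $i$ and the bits of $z$ outside $S_i$, and let $z|_{S_i}$ vary. Each of the first $i-1$ bits of $G_a(z)$ depends on at most $t/8$ of the varying bits. Let $A_a(z,i)$ be the concatenation of their truth tables, padded to $2^{\lambda'}$ bits. We call this string the *advice*.

**Step 2: Encoding.** Let $V$ be the disjoint union of $\{0,1\}^r\times\{0,1\}^M$ and $\{0,1\}^r\times[M]\times U'\times U'$. Then $\log|V|=O(q)$. Define
$$F(a)=\{(z,G_a(z)):z\in\{0,1\}^r\}\ \cup\ \{(z,i,u,u'):u,u'\in E'(A_a(z,i))\}.$$

Let $J=\lceil\log|V|\rceil+3$. There are nonempty sets $\Gamma(v)\subseteq[2^{q+1}]$ of size at most $J$, one for each $v\in V$, such that every $T$ with $|T|\le2^q$ contains fewer than $2^q$ of them. To see this, let each $\Gamma(v)$ consist of $J$ independent uniform elements. The probability of failure is at most
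$$2^{2^{q+1}}\,|V|^{2^q}\,2^{-J2^q}\le2^{-2^q}<1.$$
Set $E(a)=\bigcup_{v\in F(a)}\Gamma(v)$.

The weight is at most $J\cdot2^r\cdot2M\omega'^2$. For large $q$ this gives $\log\omega\le c_2(\lambda+\ell)+2\log\omega'$. By the induction hypothesis,
$$\begin{aligned}\log\omega&\le c_2(\lambda+\ell)+4c_2(\lambda/8+3\ell)+\eta_0q-52c_2(\ell-1)\\&\le2c_2\lambda+\eta_0q-39c_2\ell+52c_2.\end{aligned}$$
Since $\ell\ge4$, this proves (2).

**Step 3: Recovering the advice.** Suppose that $E(a)\subseteq T$ and $|T|\le2^q$. Compute $T^*=\{v:\Gamma(v)\subseteq T\}$. Then $F(a)\subseteq T^*$ and $|T^*|\le2^q$.

Fix $(z,i)$ and write $X=E'(A_a(z,i))$. View $\{(u,u'):(z,i,u,u')\in T^*\}$ as a Boolean matrix. It has at most $2^q$ ones, and it is one on $X\times X$. Call a row *heavy* if it has more than $2^{q/2}$ ones. There are two cases.

- Some row indexed by $X$ is not heavy. Its support contains $X$ and has size at most $2^{q/2}$.
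- All rows indexed by $X$ are heavy. The set of heavy rows contains $X$ and has size at most $2^{q/2}$.

So one of $|U'|+1$ sets is a valid input for the decoders of $E'$, and on that set one of them outputs $A_a(z,i)$. Each of these sets is computable from $T$ in depth $O(q)$, since counting $2^{O(q)}$ bits takes depth $O(q)$.

**Step 4: Recovering the message.** Given $z$ and a prefix $\pi\in\{0,1\}^{i-1}$, predict the next bit by a majority vote among the strings $v\in\{0,1\}^M$ that begin with $\pi$ and satisfy $(z,v)\in T^*$. Break ties in a fixed way.

Run this predictor along $G_a(z)$. The number of consistent strings starts at no more than $2^q$, never falls below one, and is at least halved by each mistake. So there are at most $q$ mistakes for every $z$. By averaging, there are an index $i$ and a fixing of $z$ outside $S_i$ such that bit $i$ is mispredicted for at most a fraction $q/M=1/C_0$ of the values of $z|_{S_i}$.

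As $z|_{S_i}$ ranges over $\{0,1\}^t$, bit $i$ of $G_a(z)$ ranges over the entries of $\bar a$. The prefixes that the predictor needs are fixed selections of bits of $A_a(z,i)$, which Step 3 supplies. The predictions thus form a word within distance $2^t/C_0$ of $\bar a$, and Lemma 7 recovers $a$.

**Step 5: Cost.** A decoder is specified by $(z,i)$, one of the $|U'|+1$ sets in Step 3, and a decoder of $E'$. So the number of decoders grows by a factor $2^{O(q)}$. All majority votes can be computed in parallel in depth $O(M)$. Selecting a vote by its prefix takes depth $O(M)$, and the final decoding takes depth $O(t)$. The cost is therefore at most $Kq/2+C'q$ for an absolute constant $C'$. Taking $K\ge\max\{2C',2^{q_0}\}$ completes the induction. ∎

### A.3 Proof of Lemma 10

Let $x=u+e$, and let $c$ be the mean of the last $n/2$ coordinates of $x$. Then
$$|c-1|\le(2/n)^{1/p}\|e\|_p\le1/4.$$
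The linear function $c$ will replace the biases.

Let $J=4n$, and put $t_j=\frac13+\frac{j-1}{3J}$ for $j=1,\dots,J+1$. For $j\le J$, define
$$r_{ij}=\phi\big(3J(x_i-ct_j)\big)-\phi\big(3J(x_i-ct_{j+1})\big)\in[0,c].$$
This value lies in $\{0,c\}$ unless $x_i\in(ct_j,ct_{j+1})$. These intervals are disjoint, so each coordinate spoils at most one $j$. Hence, for at least $3n$ values of $j$, the vector $(r_{ij}/c)_i$ is Boolean.

All thresholds $ct_j$ lie in $[1/4,5/6]$. So such a Boolean vector differs from $u$ only where $|e_i|\ge1/6$. There are at most $(6\|e\|_p)^p\le\rho$ such coordinates, and therefore $C$ outputs $y$ on this vector.

Unfold $C$ into a layered formula of NOR gates and copy gates, with variables or constants at the leaves. It has depth $O(\log n)$ and polynomial size. For each $j$, evaluate the formula on $(r_{ij})_i$, using $\phi(c-a-b)$ for NOR and $\phi(a)$ for a copy. All values stay in $[0,c]$, and the evaluation is exact on $\{0,c\}$. Let $o_j$ be the output, where $c$ stands for $+1$ and $0$ for $-1$. Put $f(x)=\sum_j(2o_j-c)$. Then
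$$yf(x)\ge c\,(3n-n)>1.$$

It remains to bound the norms. Let $h$ be the width. Carry one unit of value $hc$ through the layers, and let the NOR gates read it with weight $1/h$. In a formula, every wire is used once. Each gate layer is therefore the sum of two matrices: one whose rows have disjoint supports and norm at most $\sqrt2$, and a single column of norm at most $\sqrt2$. So its spectral norm is at most $3$.

The first two layers and the last layer have polynomial size and polynomially bounded entries. Hence $\prod_i\|W_i\|_2\le3^{O(\log n)}\mathrm{poly}(n)$, and $\Phi(f)\le dh\prod_i\|W_i\|_2^2\le\mathrm{poly}(n)$. All weights are rationals of $O(\log n)$ bits. ∎

### A.4 Proof of Theorem 1 and Corollary 4

**Parameters.** Let $\eta_0=\eta/5$, and fix a power of two $c\ge c_1/\eta_0$. Let $\lambda$ range over large powers of two, and put $q=c\lambda$ and $\kappa=2^\lambda$. Then $\kappa\le2^{\eta_0q}$, and Lemma 8 gives a code of weight $\omega\le2^{2\eta_0q}\le\rho$.

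Let $n$ be the least power of two that is at least $2kn_0$. Concatenate $k$ slots and pad with ones to obtain $u\in\{0,1\}^n$. We have $2^q\le n=O(\rho\kappa)$, so $n=\mathrm{poly}(\kappa)$ and $q=O(\log n)$. Put $\Delta=k\omega\kappa$. Then $\rho=\Omega(n^{1-\eta_0})$ and $\Delta\le kn^{3\eta_0}$, so for large $n$,
$$\frac{\rho^\alpha}{8\Delta}\ge n^{\alpha-\eta}.\tag{3}$$

**Networks.** Let $C_j$ be the circuit of Lemma 9 applied to slot $j$.

If $p\le2$, take $x=u$ and $\epsilon=\rho^{1/p}/8$, and obtain $f_j$ from $C_j$ by Lemma 10. Changing at most $\Delta$ bits of $u$ moves $x$ by at most $\Delta$.

If $p>2$, take $x=Hu$, where $H$ is an $n\times n$ Hadamard matrix with entries $\pm1$. Apply Lemma 10 with exponent $2$, and multiply the first layer by $H^{-1}=H^\top/n$. Since
$$\|H^{-1}e\|_2=n^{-1/2}\|e\|_2\le n^{-1/p}\|e\|_p,$$
the network is robust at radius $\epsilon=n^{1/p}\sqrt\rho/8$. Changing at most $\Delta$ bits of $u$ moves $x$ by at most $n^{1/p}\Delta$.

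In both cases $x$ is an integer vector with $\|x\|_2\le n$, and $R_1^\epsilon(f_j)=0$ under $\mathcal D_j$. By (3), changing at most $\Delta$ bits of $u$ is an attack of radius at most $\epsilon'$. The networks do not depend on $\mathcal S$, $\mathcal U$ or the learner.

**Lower bound.** Fix an efficient learner, and compose it with the map from slots to $x$. Choose $s=\mathrm{poly}(n)$ so that the result has size at most $s/3$, and let $m$ be its sample size. Put
$$\beta=\frac1{2k(m+2)},\qquad\tau=\frac\beta N.$$
By padding, $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ implies that $\mathrm{CC}(\kappa)$ exceeds any fixed polynomial for infinitely many $\kappa$ of the form $2^{2^i}$. For such $\kappa$, Lemmas 5 and 9 give $P_y\approx_{s,\beta}Q_y$.

By Lemma 6, there is $j$ with $\mathbb E\,\mathrm{cor}_j(g)^2\le2/k$. Markov's inequality gives
$$\mathbb P\big[\mathrm{cor}_j(g)>2\theta\big]\le\frac1{2k\theta^2}\le\theta.$$
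By Lemma 9, the distributions $\mathcal D_j$ and $\mathcal D'_j$ can be coupled so that the labels agree and at most $\Delta$ bits differ. So under $\mathcal D_j$,
$$R_0^{\epsilon'}(g)\ge\mathbb P_{\mathcal D'_j}[g(x)\ne y]=\frac{1-\mathrm{cor}_j(g)}2.$$
This proves Theorem 1.

**Corollary 4.** Enlarge $s$ so that a circuit of size $s$ can also run the attack and evaluate the networks. The attack never fools $f_j$. Let $i\ne j$. If slot $i$ were drawn from $P_y$, the attack would never fool $f_i$ either. So when slot $i$ is drawn from $Q_y$, the attack fools $f_i$ with probability at most $\beta\le\theta$.

In the same way, $f_i$ has sign $-y$ with probability at least $1-\beta$ when slot $i$ is drawn from $Q_{-y}$. Flipping that decoy is an attack of radius at most $\epsilon'$, so $R_0^{\epsilon'}(f_i)\ge1-\theta$. ∎

### A.5 Proof of Theorem 2

Let $\beta=\theta/100$ and
$$\sigma=\frac{\epsilon}{2n^{1/p}\sqrt{2\ln(2n/\beta)}}.$$
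Let $\zeta$ be a draw from $\mathcal N(0,\sigma^2I)$, rounded to the nearest integer vector. Rounding at most doubles the absolute value of each coordinate. So $\|\zeta\|_\infty\le\epsilon n^{-1/p}$ with probability at least $1-\beta$. By truncation and finite-precision sampling, there is an efficiently samplable integer vector $\xi$ that is within total variation distance $2\beta$ of $\zeta$ and always satisfies $\|\xi\|_p\le\epsilon$.

Run the standard learner on examples $(x+\xi,y)$. They are classified correctly by $f$, so with probability at least $1-\beta$ the output $g_0$ has error at most $\beta$ on their distribution. By Markov's inequality, all but a fraction $\theta$ of the pairs $(x,y)$ then satisfy
$$\mathbb P_\xi[g_0(x+\xi)\ne y]\le0.01.$$

Fix such a pair and an integer vector $e$ with $\|e\|_p\le\epsilon'$. Then
$$\|e\|_2\le\max\{1,n^{1/2-1/p}\}\,\epsilon'=\sigma/2.$$
By Pinsker's inequality, $\zeta+e$ and $\zeta$ are within total variation distance $1/4$. Therefore
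$$\mathbb P_\xi[g_0(x+e+\xi)\ne y]\le0.01+0.25+4\beta<1/3.$$

Let $g(x')$ be the majority of $g_0(x'+\xi_i)$ over independent copies $\xi_i$ drawn at training time. There are only $2^{\mathrm{poly}(n)}$ possible query points. By Hoeffding's inequality, with polynomially many copies and probability at least $1-\theta/2$, the majority selects the more likely label at every point where that label has probability at least $2/3$. On this event $R_0^{\epsilon'}(g)\le\theta$. ∎

### A.6 Proof of Theorem 3

Consider the following question: does a given bit string extend to the description of a network that is correct on all integer perturbations of all sample points? This problem is in $\Sigma_2^p$. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then $\Sigma_2^p\subseteq\mathsf{P/poly}$. So a circuit of polynomial size can find, bit by bit, a network with zero robust training loss.

A fixed network with robust error above $\theta$ has zero robust training loss with probability at most $e^{-\theta m}$. There are $2^{\mathrm{poly}(n)}$ networks, so a union bound finishes the proof with $m=\mathrm{poly}(n)$. ∎

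### A.7 Proof of Theorem 11

**Formulas as polynomials.** By Håstad (2001), a polynomial-time map sends each $\psi\in\{0,1\}^\kappa$ to a formula on $\nu=\mathrm{poly}(\kappa)$ variables, with three distinct variables in each clause, that has the following properties. If $\psi$ is satisfiable, the new formula has a satisfying assignment $b(\psi)\in\{\pm1\}^\nu$. Otherwise, every assignment satisfies at most a fraction $0.9$ of its clauses.

Let $V_\psi$ be the multilinear cubic polynomial that gives the fraction of satisfied clauses. On $[-1,1]^\nu$ it is an expectation under independent rounding. So it takes values in $[0,1]$, it is at most $0.9$ if $\psi$ is unsatisfiable, and it is at least $0.99$ within $\ell_\infty$ distance $0.02$ of $b(\psi)$.

Let $\Lambda=100(\nu+1)^3$. Let $c(\psi)$ be the coefficient vector of $\Lambda V_\psi$, rounded to integers. If $\|c'-c(\psi)\|_\infty\le1/2$, the cubic with coefficients $c'/\Lambda$ is within $0.01$ of $V_\psi$ on the cube.

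**Decoys.** We define coupled pairs $(u_+,u_-)$ recursively. At level $0$, they are the scalars $(1,-1)$. At level $t+1$, draw $\psi\sim\mathcal S$ and independent level-$t$ pairs $(u^i_+,u^i_-)$ for $i\in[\nu]$. Put
$$u_+=\Big(c(\psi),\ \big(u^i_{b(\psi)_i}\big)_{i\le\nu}\Big),\qquad u_-=\Big(c(\psi),\ \big(\tfrac12(u^i_++u^i_-)\big)_{i\le\nu}\Big).$$
Let $Q^t_\pm$ be the laws at level $t$. The distance halves at each level, so $\|u_+-u_-\|_\infty=2^{1-t}$ at level $t$.

**Robust copies.** Let $P^0_\pm=Q^0_\pm$. To obtain $P^{t+1}_-$ from $Q^{t+1}_-$, draw $\psi$ from $\mathcal U$. To obtain $P^{t+1}_+$ from $Q^{t+1}_+$, draw block $i$ from $P^t_{b(\psi)_i}$.

The first change does not involve $b(\psi)$. In the second, we can fix $\psi$ and replace the blocks one at a time. By induction, if $\mathcal S\approx_{s+\mathrm{poly}(\kappa),\tau}\mathcal U$, then $P_y^t\approx_{s,\nu^t\tau}Q^t_y$.

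**The classifier.** By the Weierstrass theorem, there are univariate polynomials $\chi_0$ and $\chi_1$ such that:

- $\chi_0$ maps $[-3/2,3/2]$ into $[-1,1]$, and is within $0.02$ of $\mathrm{sign}(z)$ for $1/2\le|z|\le3/2$;
- $\chi_1$ maps $[-1,2]$ into $[-1,1]$, is at most $-0.98$ on $[-1,0.91]$, and is at least $0.98$ on $[0.98,2]$.

Let $F_0=\chi_0$. On an input $(c',x^1,\dots,x^\nu)$, let $F_{t+1}$ evaluate the cubic with coefficients $c'/\Lambda$ at $(F_t(x^1),\dots,F_t(x^\nu))$, and then apply $\chi_1$. The degree of $F_t$ depends only on $t$.

Call an input *admissible* if its level-zero coordinates lie in $[-3/2,3/2]$ and each coefficient block is within $1/2$ of some $c(\psi)$. Every perturbation of size at most $1/2$ of a vector constructed above is admissible. By induction, $|F_t|\le1$ on admissible inputs.

A second induction shows that $yF_t\ge0.98$ within distance $1/2$ of the support of $P^t_y$. This holds for $t=0$ by the choice of $\chi_0$. At the next level, if $y=-1$, the formula is unsatisfiable and the cubic is at most $0.91$. If $y=+1$, the block outputs are within $0.02$ of $b(\psi)$ and the cubic is at least $0.98$. Thus $2F_t$ has robust margin greater than $1$ at radius $1/2$.

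**Conclusion.** Choose a constant $t$ with $2^{t-2}\ge K$. Use $k=\lceil\theta^{-3}\rceil$ slots of level $t$, and multiply all coordinates by $2^t$ to make them integers. The dimension is $\mathrm{poly}(\kappa)$ and the robust radius is $\epsilon=2^{t-1}$. Flipping any set of decoys has $\ell_\infty$ norm at most $2\le\epsilon/K$. The lower bound now follows from Lemmas 5 and 6 as in Section A.4, with $\tau=\beta/\nu^t$.

For two-layer networks, note that $F_t$ has polynomially many monomials, with polynomially bounded coefficients. By polarization, each monomial is a linear combination of a constant number of powers of linear forms. The inputs lie in a box of polynomial side length. Interpolating each power linearly at polynomially many knots therefore gives a two-layer ReLU network with biases that is within $1/4$ of $2F_t$ on this box. Its width and weights are polynomially bounded.

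Finally, append one input coordinate with a sufficiently large polynomial value, and use it in place of the biases. Perturbing this coordinate changes the output by at most another $1/4$. The robust margin is still at least $1.96-1/2>1$, and the spectral complexity is polynomial. ∎
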